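# Optimal Sampling for Convex Regression and the Critical Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panknin, Müller and Nakajima derived the optimal training density for local linear smoothing of a function with definite Hessian. For a fixed smooth target, it saves a constant fraction of the labels. We determine how much any sampling scheme and any estimator can save when the target is only known to be convex and bounded. On every convex body, their formula, evaluated at a self-concordant barrier and truncated, is minimax optimal up to a logarithmic factor. On the ball we find the exact rates. Uniform sampling has mean integrated squared error $n^{-2/(d+1)}$ for $d\ge3$, whereas optimal sampling attains $n^{-4/(d+4)}$ for $d\le5$ and $n^{-2/(d-1)}$ for $d\ge7$. In dimension six, the optimal rate is $n^{-2/5}(\log n)^{1/5}$ if the scheme may use the labels and $n^{-2/5}(\log n)^{2/5}$ if it may not. We obtain the same complete description for all test densities that are a power of the distance to the boundary.

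**Highlights**

- For bounded convex functions, the choice of the training inputs can improve the convergence rate polynomially
- The lower bounds hold for all sequential sampling schemes and all estimators
- With uniform test density on the ball, a fixed training density is rate-optimal exactly when $d\le5$
- In the same setting, labels improve the rate of the sampling scheme exactly when $d=6$, and two batches suffice

## 1. Introduction

When labels are costly, a learner benefits from choosing where to request them. In nonparametric regression this freedom is usually worth a constant factor: over Hölder balls, no sampling scheme improves on the rate of uniform sampling (Castro et al., 2005). Panknin et al. (2021) optimize that constant for local polynomial smoothing.

Their appendix on non-isotropic bandwidths treats *definite* functions, that is, functions with a positive or negative definite Hessian. Given a test density $q$ and a noise variance $v$, the optimal training density for local linear smoothing is asymptotically

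$$
p\;\propto\; q^{1-\kappa}\Big(v\sqrt{|\det\nabla^2 f|}\Big)^{\kappa},\qquad \kappa=\frac{4}{d+8}. \tag{1}
$$

This result concerns one fixed target, one estimator and independent inputs. We ask how far it can be improved when all three restrictions are lifted.

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $\mathcal F$ be the class of continuous convex functions $f:\mathcal X\to[-1,1]$. We observe at most $n$ labels

$$
y_l=f(x_l)+\sqrt{v(x_l)}\,\xi_l ,
$$

where the $\xi_l$ are independent standard Gaussians and $0<\underline v\le v\le\overline v$ with known bounds. The worst-case *mean integrated squared error* (MISE) of a sampling scheme and an estimator $\hat f$ is

$$
R=\sup_{f\in\mathcal F}\ \mathbb E\int_{\mathcal X}(\hat f-f)^2q\,dx .
$$

**Types of sampling schemes:** We distinguish schemes that are

- **supervised**, where $x_l$ may depend on all earlier inputs and labels and on independent randomization;
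- **unsupervised**, where all inputs are chosen, possibly at random, before any label is seen;
- **stationary**, where the inputs are independent draws from a distribution that depends on neither $n$ nor $f$.

We write $R_n^{\rm sup}$ and $R_n^{\rm uns}$ for the infimum of $R$ over all estimators and all schemes of the first and second type. We write $R_n(P)$ for the infimum over estimators when the inputs are independent draws from $P$. The choice $P=q$ is *random test sampling*.

**Remark 1.** These risks do not change if $\mathcal F$ is restricted to smooth functions with positive definite Hessian. Such functions are uniformly dense in $\mathcal F$: dilate, mollify, add a small quadratic and rescale. Moreover, for fixed $n$, the MISE of a $[-1,1]$-valued estimator is continuous in $f$ for the supremum norm.

Formula (1) indicates what to expect. For uniform $q$ and constant $v$, the asymptotic error of local linear smoothing is governed by $\int(\det\nabla^2f)^{2/(d+4)}$ under random test sampling, and by $\int(\det\nabla^2f)^{2/(d+8)}$ under (1). On the ball, a bounded convex function can have $\det\nabla^2f\asymp t^{-(d+1)}$ throughout the shell at distance about $t$ from the boundary. As $t\to0$, the contribution of this shell to the first integral stays bounded only for $d\le2$. Its contribution to the second stays bounded up to $d=6$.

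For uniform $q$ on the ball, the rates turn out to be as follows. The first row is due to Han and Wellner (2016). We prove the other two, with upper and lower bounds that match up to constants.

| | $3\le d\le5$ | $d=6$ | $d\ge7$ |
|---|---|---|---|
| random test sampling | $n^{-2/(d+1)}$ | $n^{-2/7}$ | $n^{-2/(d+1)}$ |
| best unsupervised scheme | $n^{-4/(d+4)}$ | $n^{-2/5}(\log n)^{2/5}$ | $n^{-2/(d-1)}$ |
| best supervised scheme | $n^{-4/(d+4)}$ | $n^{-2/5}(\log n)^{1/5}$ | $n^{-2/(d-1)}$ |

Sec. 2 solves the problem on every convex body up to a logarithmic factor (Theorem 6). Sec. 3 gives the exact rates on the ball (Theorem 10), together with the active learning procedure needed in the critical case. Sec. 4 discusses the results and earlier work, and Sec. 5 concludes.

## 2. Analyzing Optimal Training on a Convex Body

Throughout, let

$$
\gamma=\frac4{d+4},\qquad\text{so that}\qquad \gamma=\frac{\kappa}{1-\kappa},\qquad 1+\gamma=\frac1{1-\kappa}.
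$$

Constants in $\lesssim$ and $\asymp$ may depend on $\mathcal X,q,\underline v,\overline v$ and the barrier chosen below. They do not depend on $n$, $f$ or the scheme. Statements about rates refer to large $n$. We write $|A|$ for volume, $\operatorname{avg}_A$ for the Lebesgue average over $A$, and $\mathcal X^\circ$ for the interior of $\mathcal X$.

### 2.1. Preliminaries

Every convex body has a $\vartheta$-self-concordant barrier $\Phi$ for some $\vartheta\ge1$ (Nesterov and Nemirovskii, 1994). It is a $C^3$ function on $\mathcal X^\circ$ that tends to infinity at the boundary and has a positive definite Hessian $H$. We normalize $\min\Phi=0$ and put

$$
\|u\|_x=\sqrt{u^\top H(x)u},\qquad E(x,r)=\{y:\|y-x\|_x\le r\},\qquad D(x)=\sqrt{\det H(x)} .
$$

We use the following standard properties, valid for all $x\in\mathcal X^\circ$ (Nesterov, 2004, Secs. 4.1 and 4.2).

- **(B1)** If $y\in E(x,r)$ with $r<1$, then $y\in\mathcal X^\circ$ and $(1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x)$.
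- **(B2)** We have $|\nabla\Phi(x)^\top u|\le\sqrt\vartheta\,\|u\|_x$ for all $u$, and $\nabla\Phi(x)^\top(y-x)\le\vartheta$ for all $y\in\mathcal X$.
- **(B3)** If $y\in\mathcal X$ and $\nabla\Phi(x)^\top(y-x)\ge0$, then $y\in E(x,3\vartheta)$.

Integrating the first part of (B2) along a segment and using (B1) gives

$$
|\Phi(y)-\Phi(x)|\le\sqrt\vartheta\,\log\frac1{1-r}\qquad\text{for }y\in E(x,r),\ r<1. \tag{2}
$$

Integrating the second part along rays from the minimizer $x_0$ gives $\Phi\le\vartheta\log\frac1{1-s}$ on $x_0+s(\mathcal X-x_0)$. Hence

$$
|\{\Phi>u\}|\le d\,e^{-u/\vartheta}|\mathcal X|. \tag{3}
$$

We assume that $q$ is *regular*: it is positive on $\mathcal X^\circ$, lies in $L^r$ for some $r>1$, and satisfies $q(y)\asymp q(x)$ for $y\in E(x,1/2)$. This covers all densities bounded away from zero and infinity, and thus those of Panknin et al.

**Definition 2 (Barrier density).** For $\lambda>0$ let

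$$
g_\lambda=\min\{q,\ q^{1-\kappa}(\lambda D)^\kappa\},\qquad G(\lambda)=\int_{\mathcal X}g_\lambda\,dx .
$$

Let $\lambda_n$ solve $G(\lambda)=n\lambda$, and put $\varepsilon_n=n\lambda_n$ and $p_n=g_{\lambda_n}/\varepsilon_n$.

Thus $p_n$ is (1) with $\Phi$ in place of $f$ and the bounded factor $v$ omitted, capped at a multiple of $q$.

The function $G$ is continuous, at most one, and satisfies $G(s\lambda)\ge s^\kappa G(\lambda)$ for $s\le1$. Therefore $G(\lambda)/\lambda$ decreases strictly from $\infty$ to $0$, and $\lambda_n$ is well defined. We also have $\lambda_n\le1/n$ and $\varepsilon_n\ge\lambda_n^\kappa G(1)$, which implies $\varepsilon_n\gtrsim n^{-\gamma}$.

**Lemma 3 (Cells).** *There are points $z_1,z_2,\ldots\in\mathcal X^\circ$ such that the ellipsoids $E_i^-=E(z_i,1/20)$ are disjoint and the cells $E_i=E(z_i,1/9)$ cover $\mathcal X^\circ$. Each layer $I_j=\{i:j\le\Phi(z_i)<j+1\}$ is finite. With $q_i=\int_{E_i}q$,*

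$$
G(\lambda)\asymp\sum_{j\ge0}G_j(\lambda),\qquad\text{where}\quad G_j(\lambda)=\sum_{i\in I_j}\min\{q_i,\ q_i^{1-\kappa}\lambda^\kappa\}. \tag{4}
$$

*Proof.* Take a maximal family of disjoint ellipsoids $E(z_i,1/20)$. For any $x\in\mathcal X^\circ$, the ellipsoid $E(x,1/20)$ meets some $E_i^-$. Two applications of (B1) give

$$
\|x-z_i\|_{z_i}\le\tfrac1{20}+\big(\tfrac{20}{19}\big)^2\tfrac1{20}<\tfrac19 .
$$

The layers are finite because $D$ is bounded on the compact sublevel sets of $\Phi$.

For $x\in E_i$ we have $|E_i^-|\asymp|E_i|\asymp1/D(x)$ and $q_i\asymp q(x)/D(x)$. Consequently

$$
|E_i|\,g_\lambda(x)\asymp\min\{q_i,\ q_i^{1-\kappa}\lambda^\kappa\}. \tag{5}
$$

The covering property gives the upper bound on $G$ in (4), and disjointness gives the lower bound. ∎

We measure the local complexity of $f$ on a cell by

$$
a_i=\operatorname{avg}_{E(z_i,1/3)}f-f(z_i)\in[0,2].
$$

This is the bias at $z_i$ of a population local linear fit with uniform weights on $E(z_i,1/3)$. The next lemma combines the entropy bound for convex functions with penalized least squares. It is proved in Appendix A.

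**Lemma 4 (Estimation on a cell).** *Suppose $n$ inputs are drawn independently from a known density $p$, and $np\ge m/|E_i|$ on $E_i$ for some $m>0$. Then there is an estimator $\hat f_i:E_i\to[-1,1]$ such that, for all $f\in\mathcal F$,*

$$
\mathbb E\int_{E_i}(\hat f_i-f)^2q\,dx\ \lesssim\ q_i\,\big(a_i+m^{-1/4}\big)^{2-2\gamma}m^{-\gamma}.
$$

*The constant does not depend on $i$, $m$ or $p$.*

To obtain a global estimator, we declare finitely many cells *active*. At a point $x$ we use $\hat f_i(x)$ for the first active cell containing $x$, and zero if there is none. The MISE is then at most the sum of the errors on the active cells plus the sum of $q_i$ over the inactive cells.

### 2.2. A Lower Bound for Every Sampling Scheme

Let $A_j=\bigcup_{i\in I_j}E_i^-$. These sets are disjoint. The following bound uses functions whose range is shared equally among several layers.

**Lemma 5.** *Let $\mathcal J$ be a set of $J$ layer indices and let $\nu>0$. Suppose that, for every $f\in\mathcal F$, a supervised scheme places at most $\nu$ inputs in $\bigcup_{j\in\mathcal J}A_j$ in expectation. Then, for every estimator and every $\lambda>0$,*

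$$
R\ \gtrsim\ \Gamma\,\min\Big\{1,\Big(\frac{J^4\,\Gamma}{\lambda\nu}\Big)^{\gamma}\Big\},\qquad\text{where}\quad\Gamma=\frac1{J^2}\sum_{j\in\mathcal J}G_j(\lambda).
$$

*The constant does not depend on $\mathcal J$, $\lambda$ or $\nu$.*

*Proof.* We may assume $\Gamma>0$.

*Step 1: a bounded function with the curvature of the barrier.* Define the continuous convex function

$$
\phi_j(x)=\Big(\sup_{y:\,\Phi(y)\le j+1+\vartheta}\big[\Phi(y)+\nabla\Phi(y)^\top(x-y)\big]-j+\vartheta\Big)_+ .
$$

By (B2), $0\le\phi_j\le4\vartheta$ on $\mathcal X$. By (2), $\phi_j=\Phi-j+\vartheta$ on every cell of layer $j$. Put

$$
f_0=\frac1{8\vartheta J}\sum_{j\in\mathcal J}\phi_j .
$$

Then $0\le f_0\le1/2$. On each cell $E_i$ of the chosen layers, $f_0-\Phi/(8\vartheta J)$ is convex and $H\succeq H(z_i)/2$.

*Step 2: perturbations.* Fix $s\in(0,1]$ and a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in the open unit ball. For each cell of the chosen layers, let

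$$
\delta_i=\min\{1,(s\lambda/q_i)^{1/(d+8)}\},\qquad h_i=c_0\delta_i^2/J .
$$

Pack into $E_i^-$ a number $\asymp\delta_i^{-d}$ of disjoint open $\|\cdot\|_{z_i}$-balls of radius $\delta_i/20$. On the ball $S_u$ with center $u$, place the bump

$$
\psi_u(x)=h_i\,\psi\big(20H(z_i)^{1/2}(x-u)/\delta_i\big).
$$

Choose the constant $c_0\le1/2$ so small that $\nabla^2\psi_u\succeq-H(z_i)/(16\vartheta J)$.

There are finitely many bumps, and their supports are compact and disjoint. Thus $f_\omega=f_0+\sum_u\omega_u\psi_u$ is locally convex for every binary vector $\omega$, and hence belongs to $\mathcal F$. With $\tau=s\lambda/J^4$, we have

$$
W_u:=\int\psi_u^2\,q\,dx\asymp h_i^2\delta_i^dq_i,\qquad W_uh_i^2\lesssim\tau. \tag{6}
$$

*Step 3: testing one bump.* Let $\omega$ and $\omega'$ differ only at $u$. Let $r$ and $r'$ be the expected losses on $S_u$ under $f_\omega$ and $f_{\omega'}$. Let $N_u$ be the expected number of inputs in $S_u$ under $f_\omega$.

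By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $N_uh_i^2/(2\underline v)$. If $N_u\le\underline v/h_i^2$, Pinsker's inequality bounds their total variation distance by $1/2$. For any data, the two losses on $S_u$ add up to at least $W_u/2$, so in this case $r+r'\ge W_u/4$. If instead $N_u>\underline v/h_i^2$, then $\tau N_u\gtrsim W_u$ by (6). In both cases,

$$
r+r'+\tau N_u\gtrsim W_u .
$$

*Step 4: summation.* Average over $\omega$ and sum over $u$. Since $q_i\delta_i^4=\min\{q_i,q_i^{1-\kappa}(s\lambda)^\kappa\}$, we obtain, for a constant $c>0$,

$$
2R+\frac{s\lambda\nu}{J^4}\ \ge\ \frac c{J^2}\sum_{j\in\mathcal J}G_j(s\lambda)\ \ge\ c\,s^\kappa\,\Gamma .
$$

The choice $s=\min\{1,(cJ^4\Gamma/(2\lambda\nu))^{1+\gamma}\}$ gives $4R\ge cs^\kappa\Gamma$, which is the claim. ∎

### 2.3. Near-Optimal Sampling

**Theorem 6.** *For every convex body, every self-concordant barrier and every regular test density,*

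$$
\frac{\varepsilon_n}{(\log n)^{1+\gamma}}\ \lesssim\ R_n^{\rm sup}\ \le\ R_n^{\rm uns}\ \le\ R_n(p_n)\ \lesssim\ \varepsilon_n .
$$

*Moreover, $R_n^{\rm sup}\gtrsim n^{-\gamma}$. If $q^{1-\kappa}D^\kappa$ is integrable, the fixed density $p_\infty\propto q^{1-\kappa}D^\kappa$ satisfies $R_n(p_\infty)\asymp n^{-\gamma}$.*

*Proof.* For the upper bound, let $\lambda=\lambda_n$ and declare the cells with $q_i\ge\lambda$ active. Since $np_n=g_\lambda/\lambda$, (5) allows us to apply Lemma 4 with $m\asymp(q_i/\lambda)^{1-\kappa}$. Using $(1-\kappa)/4\ge1/8$, we find

$$
\mathbb E\int(\hat f-f)^2q\ \lesssim\ \lambda^\kappa\sum_{q_i\ge\lambda}q_i^{1-\kappa}\Big(a_i+(\lambda/q_i)^{1/8}\Big)^{2-2\gamma}+\sum_{q_i<\lambda}q_i . \tag{7}
$$

As $a_i\le2$, the right side is $\lesssim G(\lambda_n)=\varepsilon_n$ by (4).

The same argument applies to any density $p\gtrsim p_n$. In the integrable case, $G(\lambda)\asymp\lambda^\kappa$ for $\lambda\le1$. Hence $p_\infty\gtrsim p_n$ and $\varepsilon_n\asymp n^{-\gamma}$, which gives $R_n(p_\infty)\lesssim n^{-\gamma}$.

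For the lower bounds, (2), (3) and Hölder's inequality show that, for a large constant $C$,

$$
\sum_{j\ge C\log n}G_j(\lambda_n)\ \lesssim\int_{\{\Phi>C\log n-\vartheta\}}q\,dx\ \le\ \frac1n=o(\varepsilon_n).
$$

By (4), some layer therefore has $G_j(\lambda_n)\gtrsim\varepsilon_n/\log n$. Apply Lemma 5 to this layer with $\lambda=\lambda_n$ and $\nu=n$. Since $\lambda\nu=\varepsilon_n$, the result is $R\gtrsim\varepsilon_n(\log n)^{-1-\gamma}$.

Finally, Lemma 5 for a fixed nonempty layer, with $\lambda=1$ and $\nu=n$, gives $R\gtrsim n^{-\gamma}$. ∎

**Corollary 7.** *Let $\mathcal X$ be any convex body and let $q\asymp1$. If $d\le5$, the stationary scheme $p_\infty$ attains the optimal rate $n^{-4/(d+4)}$. If $d\ge7$, then $R_n(p_n)\lesssim n^{-2/(d-1)}$.*

*Proof.* Put $\theta=2/(d+1)$. The union of all caps of $\mathcal X$ of volume at most $u$ has volume $\lesssim u^\theta$ (Bárány and Larman, 1988; see also Bárány, 2007). By (B3), each $x\in\mathcal X^\circ$ lies in a cap of volume $\lesssim1/D(x)$. Thus $|\{D>s\}|\lesssim s^{-\theta}$.

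If $d\le5$, then $\theta>\kappa$, so $D^\kappa$ is integrable. If $d\ge7$, then $\theta<\kappa$ and

$$
G(\lambda)\lesssim\int_0^1|\{D>u^{1/\kappa}/\lambda\}|\,du\lesssim\lambda^\theta .
$$

This gives $\varepsilon_n\lesssim n^{-\theta/(1-\theta)}=n^{-2/(d-1)}$. Both claims now follow from Theorem 6. ∎

## 3. Analyzing Optimal Training on the Ball

From now on, $\mathcal X$ is the Euclidean unit ball and

$$
q(x)\propto(1-\|x\|^2)^{b-1},\qquad b>0 .
$$

The uniform density corresponds to $b=1$. We put

$$
k=\frac{d-1}2,\qquad b_*=\gamma k=\frac{2(d-1)}{d+4}.
$$

Note that $b_*=1$ exactly when $d=6$.

### 3.1. The Total Local Complexity

We use the barrier $\Phi(x)=-\log(1-\|x\|^2)$, for which $\vartheta=1$ and

$$
\det H(x)=2^d(1+\|x\|^2)(1-\|x\|^2)^{-d-1}.
$$

Thus $D\asymp e^{(k+1)\Phi}$. The density $q\propto e^{(1-b)\Phi}$ is regular, by (2) and because $b>0$. For $i\in I_j$,

$$
|E_i|\asymp e^{-j(k+1)},\qquad q_i\asymp e^{-j(b+k)},\qquad \#I_j\asymp e^{jk}. \tag{8}
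$$

To see the last relation, note that by (2) the cells of layer $j$ lie in $\{\Phi\ge j-1\}$ and cover $\{j+\frac14\le\Phi\le j+\frac34\}$. Both sets have volume $\asymp e^{-j}$. It follows that

$$
G_j(\lambda)\asymp e^{-jb}\min\{1,(\lambda e^{j(b+k)})^\kappa\}. \tag{9}
$$

We now sum over $j$, using $\kappa(b+k)-b=(1-\kappa)(b_*-b)$. For $\lambda\le1/2$,

$$
G(\lambda)\asymp
\begin{cases}\lambda^\kappa,\\ \lambda^\kappa\log(1/\lambda),\\ \lambda^{b/(b+k)},\end{cases}
\qquad\text{and so}\qquad
\varepsilon_n\asymp
\begin{cases}n^{-\gamma},&b>b_*,\\ n^{-\gamma}(\log n)^{1+\gamma},&b=b_*,\\ n^{-b/k},&b<b_*.\end{cases} \tag{10}
$$

At $b=b_*$, about $\log n$ layers contribute equally to $G$. However, a bounded convex function cannot be complex in all of them at once. The next lemma shows that the layer averages of the $a_i$ are summable.

**Lemma 8.** *Uniformly over $f\in\mathcal F$, we have $\sum_{j\ge0}e^{-jk}\sum_{i\in I_j}a_i\lesssim1$.*

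*Proof.* Let $B(x)=\operatorname{avg}_{E(x,1/2)}f-f(x)\ge0$. For $x\in E_i$, (B1) gives $E(z_i,1/3)\subset E(x,1/2)$, because $\frac98(\frac13+\frac19)=\frac12$. The two ellipsoids have comparable volumes.

Let $\ell$ be an affine minorant of $f$ with $\ell(x)=f(x)$. Subtracting $\ell$ from $f$ changes neither $a_i$ nor $B(x)$. Since $f-\ell\ge0$,

$$
a_i\le\operatorname{avg}_{E(z_i,1/3)}(f-\ell)\lesssim\operatorname{avg}_{E(x,1/2)}(f-\ell)=B(x).
$$

Integrating over the disjoint sets $E_i^-$ and using (8), we bound the sum in the lemma by a constant times $\int Be^\Phi dx$.

Let $F(t)$ be the mean of $f$ over the sphere $\{\Phi=t\}$. It takes values in $[-1,1]$. It is nondecreasing, because $s\mapsto f(su)+f(-su)$ is even and convex for each unit vector $u$.

The map $x\mapsto E(x,1/2)$ commutes with rotations. Hence, for any $x$ with $\Phi(x)=t$, the mean of $B$ over $\{\Phi=t\}$ equals

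$$
\operatorname{avg}_{y\in E(x,1/2)}F(\Phi(y))-F(t)\ \le\ F(t+1)-F(t),
$$

where the inequality follows from (2). In polar coordinates with radius $s$, we have $e^\Phi s^{d-1}ds=\frac12s^{d-2}dt\le\frac12dt$. Therefore

$$
\int Be^\Phi dx\lesssim\int_0^\infty\big(F(t+1)-F(t)\big)\,dt\le2 . \qquad∎
$$

We record the consequences for the critical case $b=b_*$. Here $(b+k)(1-\kappa)=k$, so the weights

$$
w_i:=q_i^{1-\kappa}\asymp e^{-jk}\qquad(i\in I_j)
$$

have total mass $\asymp1$ in each layer. For $\lambda\le1/2$ and fixed $s>0$, (8) gives

$$
\sum_{q_i\ge\lambda}w_i\lesssim\log\frac1\lambda,\qquad
\sum_{q_i\ge\lambda}w_i(\lambda/q_i)^s\lesssim1,\qquad
\sum_{q_i<\lambda}q_i\lesssim\lambda^\kappa . \tag{11}
$$

Together with Lemma 8, this yields, for fixed $s,r>0$,

$$
\sum_{q_i\ge\lambda}w_i\big(a_i+(\lambda/q_i)^s\big)^r\ \lesssim\ \Big(\log\frac1\lambda\Big)^{(1-r)_+}. \tag{12}
$$

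Indeed, the case $r=1$ is immediate. The case $r>1$ follows because the bracket is at most $3$, and the case $r<1$ follows from Hölder's inequality.

### 3.2. The Active Learning Procedure

Let $b=b_*$. Inequality (12) limits the total complexity, but does not say where it lies. We locate it with a first batch of labels.

Fix a large integer $N$ and put

$$
\lambda=N^{-(1+\gamma)},\qquad \mu_i=Nw_i=(q_i/\lambda)^{1-\kappa},\qquad \sigma=\frac{2d}{d+8}.
$$

The active cells are those with $\mu_i\ge1$. All sums in this subsection run over them.

**Algorithm 1.**

1. For each active cell, query $\lceil\sqrt{\mu_i}\,\rceil$ independent uniform points of $E(z_i,1/3)$, and query $z_i$ equally often.
2. Subtract the second label mean from the first, and clip the result to $[0,2]$ to obtain $\hat a_i$. Put $\hat\alpha_i=\hat a_i+\mu_i^{-1/4}$.
3. Query $N$ independent points from the density
$$
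\hat p=\frac1Z\sum_iw_i\hat\alpha_i^\sigma\,\frac{\mathbb 1_{E_i}}{|E_i|},\qquad Z=\sum_iw_i\hat\alpha_i^\sigma .
$$
4. Apply the estimators of Lemma 4 to this second batch, with $m_i=\mu_i\hat\alpha_i^\sigma/Z$.

The $i$-th summand in step 3 is comparable to $q^{1-\kappa}\big(\sqrt{\det(\hat\alpha_iH)}\big)^\kappa$ on $E_i$. So the second batch follows (1), with the Hessian of $f$ replaced by an estimated multiple of the Hessian of the barrier.

**Lemma 9.** *For $b=b_*$, Algorithm 1 uses $\lesssim N$ labels and has $R\lesssim N^{-\gamma}(\log N)^{(3\gamma-1)_+}$.*

*Proof.* By (11), the size of the first batch is at most

$$
4\sum_i\sqrt{\mu_i}=4N\sum_iw_i\mu_i^{-1/2}\lesssim N .
$$

Put $\alpha_i=a_i+\mu_i^{-1/4}$ and $K_i=1+\mu_i^{1/4}|\hat a_i-a_i|$. Before clipping, $\hat a_i-a_i$ is a mean of $\lceil\sqrt{\mu_i}\,\rceil$ independent centered variables with bounded fourth moments. Thus $\mathbb EK_i^4\lesssim1$. Both $\alpha_i$ and $\hat\alpha_i$ are at least $\mu_i^{-1/4}$, so

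$$
K_i^{-1}\le\hat\alpha_i/\alpha_i\le K_i .
$$

Let $T=\sum_iw_i\alpha_i^\sigma K_i^2$. Since $\sigma<2$, we have $Z\le T$. Minkowski's inequality and (12) give

$$
(\mathbb ET^2)^{1/2}\lesssim\sum_iw_i\alpha_i^\sigma\lesssim(\log N)^{(1-\sigma)_+}. \tag{13}
$$

Condition on the first batch. By Lemma 4 and (11), the MISE is at most a constant times

$$
\sum_iq_i\,a_i^{2-2\gamma}m_i^{-\gamma}+\sum_iq_i\,m_i^{-(1+\gamma)/2}+N^{-\gamma}.
$$

We use the identities $q_i=N^{-\gamma}w_i\mu_i^\gamma$ and $\sigma(1+\gamma)=2-2\gamma$. The first sum is at most

$$
N^{-\gamma}Z^\gamma\sum_iw_i\alpha_i^\sigma(\alpha_i/\hat\alpha_i)^{\sigma\gamma}\ \le\ N^{-\gamma}T^{1+\gamma}.
$$

The second sum equals

$$
N^{-\gamma}Z^{(1+\gamma)/2}\sum_iw_i\big(\sqrt{\mu_i}\,\hat\alpha_i\big)^{-(1-\gamma)} .
$$

Since $\sqrt{\mu_i}\,\hat\alpha_i\ge\mu_i^{1/4}$, it is $\lesssim N^{-\gamma}T^{(1+\gamma)/2}$ by (11).

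The unconditional MISE is therefore $\lesssim N^{-\gamma}(1+\mathbb ET^{1+\gamma})$. The claim follows from (13), because $1+\gamma\le2$ and $(1-\sigma)(1+\gamma)=3\gamma-1$. ∎

### 3.3. Optimal Sampling

We can now state the main result.

**Theorem 10.** *Let $\mathcal X$ be the unit ball in $\mathbb R^d$, $d\ge2$. Let $q\propto(1-\|x\|^2)^{b-1}$ with $b>0$, and let $b_*=2(d-1)/(d+4)$.*

1. *If $b>b_*$, then $R_n^{\rm sup}\asymp R_n^{\rm uns}\asymp R_n(p_\infty)\asymp n^{-4/(d+4)}$.*
2. *If $b<b_*$, then $R_n^{\rm sup}\asymp R_n^{\rm uns}\asymp n^{-2b/(d-1)}$.*
3. *If $b=b_*$, then*
$$
R_n^{\rm sup}\asymp n^{-\frac4{d+4}}(\log n)^{\frac{\max\{0,\,8-d\}}{d+4}},\qquad
R_n^{\rm uns}\asymp n^{-\frac4{d+4}}(\log n)^{\frac{\max\{4,\,8-d\}}{d+4}} .
$$
4. *If $b\le b_*$, then $R_n(P)/R_n^{\rm uns}\to\infty$ for every fixed distribution $P$ on $\mathcal X$.*

*The density $p_n$ attains the unsupervised rate in all cases. Algorithm 1 attains the supervised rate in case 3.*

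*Proof.* We start with a bound for a single layer. Suppose that, for every $f$, a scheme places at most $\nu$ inputs in $A_j$ in expectation. Lemma 5 with $\lambda=e^{-j(b+k)}$ and (9) give

$$
R\gtrsim e^{-jb}\min\{1,(e^{jk}/\nu)^\gamma\}. \tag{14}
$$

*Part 1.* For $b>b_*$, the function $q^{1-\kappa}D^\kappa\asymp(1-\|x\|^2)^{(1-\kappa)(b-b_*)-1}$ is integrable. Theorem 6 gives the claim.

*Part 2.* The upper bound follows from Theorem 6 and (10). For the lower bound, use (14) with $\nu=n$ and $j=\lceil k^{-1}\log n\rceil$.

*Part 3, upper bounds.* Note that $3\gamma-1=(8-d)/(d+4)$. The supervised bound is Lemma 9, with $N$ a small constant fraction of $n$.

For the unsupervised bound, (10) gives $\lambda_n^\kappa\asymp(\log n/n)^\gamma$. Insert (11) and (12), with $r=2-2\gamma$, into (7). This yields

$$
R_n(p_n)\lesssim\Big(\frac{\log n}n\Big)^\gamma(\log n)^{(2\gamma-1)_+}=n^{-\gamma}(\log n)^{\max\{\gamma,\,3\gamma-1\}} .
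$$

*Part 3, lower bounds.* Let

$$
J=\Big\lfloor\frac{\log n}{4k}\Big\rfloor,\qquad\mathcal J=\{J,\ldots,2J-1\},
$$

so that $e^{jk}\le\sqrt n$ for $j\in\mathcal J$. Suppose that, for every $f$, the expected number of inputs in $\bigcup_{j\in\mathcal J}A_j$ is at most $\nu$, where $n^{3/4}\le\nu\le n$.

Take $\lambda=n^{-(1+\gamma)/2}$. Since $b+k=(1+\gamma)k$, (9) gives $G_j(\lambda)\asymp n^{-\gamma/2}$ for $j\in\mathcal J$. In Lemma 5 we then have

$$
\Gamma\asymp\frac{n^{-\gamma/2}}J,\qquad\frac{J^4\Gamma}{\lambda\nu}\asymp\frac{J^3\sqrt n}\nu\to0 .
$$

Consequently

$$
R\gtrsim\nu^{-\gamma}J^{3\gamma-1}. \tag{15}
$$

Taking $\nu=n$, and recalling $R_n^{\rm sup}\gtrsim n^{-\gamma}$ from Theorem 6, proves the supervised lower bound.

For an unsupervised scheme, the expected number of inputs in each $A_j$ does not depend on $f$. Some $j\in\mathcal J$ thus receives at most $\nu/J$ of them, and (14) gives $R\gtrsim(J/\nu)^\gamma$. Together with (15),

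$$
R\gtrsim\nu^{-\gamma}J^{\max\{\gamma,\,3\gamma-1\}}. \tag{16}
$$

Taking $\nu=n$ proves the unsupervised lower bound.

*Part 4.* The sets $A_j$ are disjoint, so $\sum_jP(A_j)\le1$. If $b=b_*$, the claim follows from (16) with

$$
\nu=\max\Big\{n^{3/4},\ n\sum_{j\ge J}P(A_j)\Big\}=o(n).
$$

If $b<b_*$, fix $l\in\mathbb N$ and put $j=\lfloor k^{-1}\log n\rfloor-l$. Since $P(A_j)\to0$, we eventually have $nP(A_j)\le e^{jk}$. Then (14) gives $R_n(P)\gtrsim e^{lb}n^{-b/k}$, with a constant independent of $l$. As $l$ is arbitrary, the ratio diverges. ∎

The table in Sec. 1 is the case $b=1$.

**Remark 11.** Neither end of the chain of inequalities in Theorem 6 can be improved in general. For $b\ne b_*$ we have $R_n^{\rm sup}\asymp\varepsilon_n$. For $b=b_*$ and $d\ge8$ we have $R_n^{\rm sup}\asymp\varepsilon_n(\log n)^{-1-\gamma}$.

## 4. Discussion and Related Work

### 4.1. Properties of the Optimal Sampling Schemes

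**(sample savings)** Panknin et al. measure a scheme by the fraction $\varrho$ of labels it needs to match the error of $n$ random test samples. For a fixed smooth target, their $\varrho$ is a positive constant. For the worst-case error on the ball with uniform $q$, Theorem 10 and the rate of Han and Wellner show that the best possible value is

$$
\varrho\asymp
\begin{cases}
n^{-(d-2)/(2d+2)},&3\le d\le5,\\
n^{-2/7}\sqrt{\log n},&d=6,\\
n^{-2/(d+1)},&d\ge7 .
\end{cases}
$$

The two findings are compatible, because the targets that are hardest for random test sampling move their curvature toward the boundary as $n$ grows.

**(supervised)** Panknin et al. argue that a robust scheme must use labels to be exactly optimal for the target at hand. Theorem 6 shows that, in the worst case over $\mathcal F$, ignoring the labels costs at most a logarithmic factor. Theorem 10 shows that this cost is unbounded precisely when $b=b_*$ and $d\ge5$. For uniform $q$ in dimension six, an unsupervised scheme needs of the order of $\sqrt{\log n}$ times as many labels as Algorithm 1.

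**(stationary)** For uniform $q$ on the ball and $d\le5$, the single density

$$
p_\infty(x)\asymp(1-\|x\|^2)^{-2(d+1)/(d+8)}
$$

is rate-optimal for all budgets. From dimension six on, this expression is not integrable, and no other fixed distribution can take its place.

### 4.2. Related Work

**Optimal sampling for smoothers.** Design densities for univariate kernel and local linear smoothers were derived by Müller (1984) and Cheng et al. (1998). Formula (1), on which all our schemes are based, is due to Panknin et al. (2021) and rests on the optimal bandwidth matrices of Fan et al. (1997). Rate gains from active sampling are known for piecewise constant functions (Castro et al., 2005) and for spatially inhomogeneous functions (Bull, 2013).

**Convex regression with a given design.** The closest results are those of Han and Wellner (2016). For designs comparable to the uniform distribution, they obtain the rate $n^{-4/(d+4)}$ on polytopes and, for $d\ge3$, the rate $n^{-2/(d+1)}$ on smooth bodies. Their upper bounds use the entropy estimates of Gao and Wellner (2017). Kur et al. (2019) show that least squares attains the latter rate on the ball, and Kur et al. (2020) show that it is suboptimal on polytopes for $d\ge5$. Our results show that the penalty for a curved boundary can be removed by design for $d\le5$, and only partly for $d\ge6$.

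**Sampling of convex functions.** Simchowitz et al. (2018) study supervised sampling of univariate convex functions in the supremum norm. Bonito et al. (2026) determine, up to logarithms, the optimal recovery rates for bounded convex functions on the cube from noiseless samples. We know of no earlier result on the optimal choice of noisy samples for convex functions on curved domains.

**Techniques.** Lemma 3 is a barrier version of the coverings by Macbeath regions used in convex geometry (Bárány and Larman, 1988; Abdelkader and Mount, 2018). Sampling on the ellipsoids of a barrier is familiar from bandit optimization (Abernethy et al., 2008). Lemma 5 adapts Assouad's method (see Tsybakov, 2009) and the usual perturbations of a strongly convex function (see Guntuboyina and Sen, 2013). The change of exponent from $2/(d+1)$ to $2/(d-1)$ also occurs for random polytopes, when their vertices are drawn from the boundary of a body instead of its interior (Schütt and Werner, 2003).

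## 5. Conclusion and Outlook

The training density (1) was derived to optimize a constant for local linear smoothing. Applied to a barrier, it yields polynomial savings for bounded convex functions on the ball. On any convex body, no scheme or estimator improves on it by more than a logarithmic factor. On the ball we determined that factor exactly, and showed that two batches of labels suffice to gain it.

Two questions remain open. We have not determined the exact logarithmic factors on general convex bodies. Also, the cell estimators search over large finite nets, and we have not shown that a computationally efficient estimator attains the same rates.

## Appendix A. Proof of Lemma 4

We use the theorem of Bronshtein (1976); see van der Vaart and Wellner (1996, Corollary 2.7.10). It concerns the convex, $M$-Lipschitz functions from the unit ball $U\subset\mathbb R^d$ to $[0,M]$. For $0<\epsilon\le M$, they have an $\epsilon$-net in the supremum norm whose log-cardinality is at most $C_d(M/\epsilon)^{d/2}$. The selection among nets follows the complexity regularization method of Barron (1991).

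For $m<1$ the estimator $\hat f_i=0$ suffices, so assume $m\ge1$.

*Step 1: structure of $f$.* Change coordinates affinely so that $E_i=U$ and $E(z_i,1/3)=3U$. Let $\ell$ be an affine minorant of $f$ with $\ell(0)=f(0)$. Then $|\ell(0)|\le1$. Also $\|\nabla\ell\|\le1$, since $\ell\le1$ on $3U$.

The function $f-\ell$ is convex and nonnegative, with average $a_i$ on $3U$. For $y\in2U$, Jensen's inequality gives

$$
(f-\ell)(y)\le\operatorname{avg}_{y+U}(f-\ell)\le3^da_i .
$$

By convexity, $f-\ell$ is then $3^da_i$-Lipschitz on $U$.

*Step 2: candidates.* Let $M_s=2^sm^{-1/2}$ for $s=0,1,\ldots$, stopping at the first $s$ with $M_s\ge2\cdot3^d$. Put $\epsilon_s=2^{s(1-\gamma)}m^{-1/2}$. Then

$$
\epsilon_s^2=M_s^{2-2\gamma}m^{-\gamma},\qquad(M_s/\epsilon_s)^{d/2}=m\epsilon_s^2 .
$$

Take a Bronshtein net for $(M_s,\epsilon_s)$, and an $m^{-1/2}$-net of the affine functions with $|\ell(0)|\le1$ and $\|\nabla\ell\|\le1$. Let $\mathcal G_s$ consist of all sums of one element from each net, clipped to $[-1,1]$. To $g\in\mathcal G_s$ assign the penalty

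$$
\Lambda(g)=\log\#\mathcal G_s+s+1\ \lesssim\ m\epsilon_s^2+\log(em).
$$

Over the disjoint union of the $\mathcal G_s$, we have $\sum_ge^{-\Lambda(g)}\le1$.

*Step 3: an oracle inequality.* In the original coordinates, let $\pi=m/(n|E_i|p)\le1$ on $E_i$ and $\pi=0$ elsewhere. Write $\|g\|_*^2=\operatorname{avg}_{E_i}g^2$ and $\eta=\min\{1/2,1/(4\overline v)\}$. Define

$$
S_g=\sum_{l:\,x_l\in E_i}\pi(x_l)\big[(y_l-g(x_l))^2-(y_l-f(x_l))^2\big].
$$

Let $\hat f_i$ minimize $\eta S_g+\Lambda(g)$. The term involving $f$ is the same for all candidates, so $\hat f_i$ is a function of the data.

Put $\Delta=g-f$. Given $x_l$, the Gaussian moment generating function shows that the $l$-th factor of $e^{-\eta S_g}$ has expectation

$$
\exp\big(-\eta\pi\Delta^2+2\eta^2v\pi^2\Delta^2\big)\le\exp(-\eta\pi\Delta^2/2)\le1-\eta\pi\Delta^2/4 .
$$

The last step uses $|\Delta|\le2$. Since $\mathbb E[\pi\Delta^2]=(m/n)\|\Delta\|_*^2$, it follows that

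$$
\mathbb E\exp\Big(\frac{\eta m}4\|g-f\|_*^2-\eta S_g\Big)\le1,\qquad\mathbb ES_g=m\|g-f\|_*^2 .
$$

Sum the first inequality over $g$ with weights $e^{-\Lambda(g)}$, keep the term $g=\hat f_i$, and apply Jensen's inequality. For every candidate $g$, this gives

$$
\frac{\eta m}4\,\mathbb E\|\hat f_i-f\|_*^2\ \le\ \mathbb E\big[\eta S_{\hat f_i}+\Lambda(\hat f_i)\big]\ \le\ \eta m\|g-f\|_*^2+\Lambda(g).
$$

*Step 4: conclusion.* Take the least $s$ with $M_s\ge3^da_i$, so that $M_s\lesssim a_i+m^{-1/2}$. By Step 1, some $g\in\mathcal G_s$ is uniformly within $2\epsilon_s$ of $f$. Hence

$$
\mathbb E\|\hat f_i-f\|_*^2\ \lesssim\ (a_i+m^{-1/2})^{2-2\gamma}m^{-\gamma}+\frac{\log(em)}m\ \lesssim\ (a_i+m^{-1/4})^{2-2\gamma}m^{-\gamma},
$$

where we used $\log(em)/m\lesssim m^{-(1+\gamma)/2}$. The lemma follows because $q\asymp q_i/|E_i|$ on $E_i$. ∎
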